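\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Trim}{\operatorname{Trim}}
\newcommand{\dn}{\downarrow}

\begin{document}
\title[Trimmed Stochastic Krasnosel'ski\u{\i}--Mann Iterations]
{Trimmed Stochastic Krasnosel'ski\u{\i}--Mann Iterations and Bidemocratic Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hashemi Sababe and Lotfali Ghasab proposed to protect the stochastic Krasnosel'ski\u{\i}--Mann iteration against heavy tails by deleting, at step $n$, the $k_n$ largest coordinates of the noise in a chosen basis. We determine which semi-normalized Schauder bases can be chosen in the following setting. The space is an infinite-dimensional Hilbert space, the averaging is linear, the step-sizes are of order $n^{-\gamma}$ with $1/2<\gamma\le1$, and $k_n\uparrow\infty$ with $k_{2n}=O(k_n)$ and $k_n=O(n^\gamma)$. We require the residual to vanish almost surely for every nonexpansive map with bounded range and all centered i.i.d.\ noise with finite $p$-th moment. No basis meets this requirement if $p\gamma<1$, exactly the quasi-greedy bases do if $p\gamma=1$, and exactly the bidemocratic bases do if $p\gamma>1$. The same holds among democratic bases of Banach spaces of type $r>1/\gamma$. The proof shows that a basis of a Hilbert space is bidemocratic if and only if the expected greedy sums of every bounded centered random vector tend to zero. The bounded range cannot be omitted: for the shift on $\ell^2$, harmonic step-sizes and logarithmic levels, trimming a bounded noise can make the residuals almost surely unbounded.
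\end{abstract}
\maketitle

\section{Introduction}

The Krasnosel'ski\u{\i}--Mann (KM) scheme \cite{Kras,Mann} approximates a fixed point of a nonexpansive operator $\hbar$ by repeated averaging. When $\hbar$ is evaluated with a centered error $U_n$, it becomes the stochastic KM (SKM) scheme
\[
\zeta_n=(1-\alpha_n)\zeta_{n-1}+\alpha_n\bigl(\hbar(\zeta_{n-1})+U_n\bigr).
\]
Convergence and error bounds for SKM are given in \cite{BC}, weaker variance assumptions in \cite{CCP}, and optimal last-iterate bounds in \cite{TCS}.

Heavy-tailed errors are commonly handled by discarding extreme samples \cite{LM}. Hashemi Sababe and Lotfali Ghasab \cite{HL} proposed a different device, which acts inside a single sample. They replace $U_n$ by $\Trim_{k_n}U_n$, where $\Trim_k$ deletes the $k$ coordinates of largest modulus in a chosen basis. Their Proposition~5.4 asserts almost-sure convergence, with vanishing residual, for noise with a moment of order $1+\epsilon$ and $k_n=o(n^{\epsilon/(1+\epsilon)})$. Their Corollary~5.5 asserts convergence for integrable noise and $k_n\sim\ln n$. Neither statement restricts the basis. In finite dimension, levels $k_n\to\infty$ eventually delete all the noise. In infinite dimension they do not, and what remains is in general biased.

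The operator $\Trim_k$ is the remainder of the thresholding greedy algorithm of Konyagin and Temlyakov \cite{KT}. Wojtaszczyk \cite{Woj} proved that $\Trim_ku\to0$ for all $u$ exactly when the basis is quasi-greedy. Dilworth, Kalton, Kutzarova and Temlyakov \cite{DKKT} introduced bidemocratic bases to study duality. They showed that democratic quasi-greedy bases of spaces of nontrivial type are bidemocratic; for Hilbert spaces see also \cite{Woj}. Albiac et al.\ \cite{AABBL} showed that bidemocracy does not imply quasi-greediness. These results concern the greedy sums of individual vectors. The iteration averages such sums over the noise and over time, and we know of no earlier characterization for these averages.

We work with linear averaging. In a Hilbert space this is the algorithm of \cite{HL} for $\vartheta=\frac12\|\cdot\|^2$, a case that any theorem for general Legendre functions must cover. Our contributions are the following.
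\begin{enumerate}
\item A basis of a Hilbert space is bidemocratic if and only if $\E\Trim_kU\to0$ for every bounded centered $U$ (Corollary~\ref{cor:char}). The same holds for democratic bases of spaces of nontrivial type. Thus the quasi-greedy hypothesis in \cite{Woj,DKKT} can be weakened to one that is also necessary.
\item Take steps $\alpha_n\asymp n^{-\gamma}$, regularly growing levels as in (A2) below, centered i.i.d.\ noise with a $p$-th moment, and maps that are contractions or are nonexpansive with bounded range. In a Hilbert space, for $1/2<\gamma\le1$, the bases that guarantee a vanishing residual are as follows (Theorem~\ref{thm:main}):
\[
\begin{array}{c|c|c}
p\gamma<1&p\gamma=1&p\gamma>1\\ \hline
\text{none}&\text{the quasi-greedy bases}&\text{the bidemocratic bases.}
\end{array}
\]
For every other basis than a bidemocratic one, some bounded noise makes the iterates almost surely unbounded, even for $\hbar=0$. For no basis is there a last-iterate rate valid for all bounded noise (Theorem~\ref{thm:rate}).
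\item For maps with unbounded range, an orthonormal basis is not enough. With the step-sizes and levels used in the experiments of \cite{HL}, the residuals for the shift on $\ell^2$ can be almost surely unbounded (Theorem~\ref{thm:shift}). Hence Proposition~5.4 and Corollary~5.5 of \cite{HL} do not hold as stated. For orthonormal bases, harmonic steps and $p>1$, polynomial levels restore the vanishing of the residual (Theorem~\ref{thm:poly}), but not the convergence of the iterates.
\end{enumerate}

Section~\ref{sec:prelim} recalls bases and two known inequalities. Section~\ref{sec:bias} studies the bias of trimming, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:rates} gives residual lower bounds. Section~\ref{sec:ext} treats maps with unbounded range, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\X$ is an infinite-dimensional real Banach space of \emph{type} $r\in(1,2]$. This means that
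\begin{equation}\label{eq:type}
\E\Bigl\|\sum_nY_n\Bigr\|^r\le C\sum_n\E\|Y_n\|^r
\end{equation}
for all finite families of independent centered random vectors \cite[Chapter~9]{LT}. Hilbert spaces have type $2$, the space $L^q$ has type $\min\{q,2\}$ for $1<q<\infty$, and every uniformly convex space has some type $r>1$. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{basis} is a Schauder basis $(e_i)$ with $0<\inf\|e_i\|\le\sup\|e_i\|<\infty$. We write $u=\sum_iu_ie_i$, and $(u^\dn_j)$ for the nonincreasing rearrangement of $(|u_i|)$. We fix $a\ge1$ that bounds the norms of the $e_i$, of the coefficient functionals, and of the coordinate projections onto finite or infinite intervals.

\begin{Definition}[Greedy sums and trimming]
A \emph{greedy ordering} of $u$ is an enumeration $\pi$ of its support along which $|u_i|$ is nonincreasing. Let $G^\pi_ku$ be the sum of the first $k$ terms $u_{\pi(j)}e_{\pi(j)}$, or of all of them if there are fewer. For the \emph{natural} ordering, which breaks ties by increasing index, we write $G_ku$, and we set
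\[
\Trim_ku=u-G_ku,\qquad g_k=\sup_{\|u\|\le1}\|G_ku\|\le a^2k.
\]
\end{Definition}

\begin{Definition}[Fundamental functions]
For a finite set $A$ and signs $\varepsilon$, let $\one_{\varepsilon A}=\sum_{i\in A}\varepsilon_ie_i$ and $\one_A=\sum_{i\in A}e_i$. Let $M(A)$ be the maximum and $\rho(A)$ the average of $\|\one_{\varepsilon A}\|$ over all signs. Set
\[
\varphi(m)=\sup_{|A|\le m}M(A),\qquad
\varphi^*(m)=\sup_{\|u\|\le1}\sum_{j\le m}u^\dn_j.
\]
\end{Definition}

By convexity, $M$ and $\rho$ increase with $A$, and $\|\sum_{i\in A}c_ie_i\|\le M(A)\max_i|c_i|$. The function $\varphi$ is nondecreasing and subadditive, and $u_m^\dn\le\varphi^*(m)\|u\|/m$.

\begin{Definition}[Classes of bases]
A basis is
\begin{enumerate}
\item \emph{quasi-greedy} if $\sup_kg_k<\infty$;
\item \emph{bidemocratic} if $\varphi(m)\varphi^*(m)\le Cm$ for all $m$;
\item \emph{democratic} if $\|\one_A\|\le C\|\one_B\|$ whenever $|A|\le|B|$;
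\item \emph{weakly democratic} if $\rho(A)\le CM(B)$ whenever $|A|=|B|$.
\end{enumerate}
\end{Definition}

The last term is introduced only to treat three cases at once. Democratic bases are weakly democratic, since $M(A)\le2\max_{A'\subset A}\|\one_{A'}\|$. \emph{Every} basis of a Hilbert space is weakly democratic, since the parallelogram law gives $\rho(A)\le a|A|^{1/2}$ and $M(B)\ge|B|^{1/2}/a$. So is the trigonometric system in $L^q$, $1<q<\infty$, where Khintchine's inequality gives $\rho(A)\asymp|A|^{1/2}$.

The following facts are standard; see \cite{DKKT,AABBL}.

\begin{Lemma}[Bidemocratic bases]\label{lem:bidem}
A bidemocratic basis satisfies
\[
\|\one_{\varepsilon A}\|\ge c\,\varphi(|A|),\qquad
\|G_ku-G_hu\|\le C\tfrac kh\|u\|\quad(h\le k),\qquad
g_k\le C\ln(2k).
\]
\end{Lemma}
\begin{proof}
We have $|A|\le\varphi^*(|A|)\|\one_{\varepsilon A}\|$ and
$\|G_ku-G_hu\|\le u_h^\dn\varphi(k)\le\lceil k/h\rceil\varphi(h)\varphi^*(h)\|u\|/h$.
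Summing the second estimate over dyadic scales gives the third.
\end{proof}

\begin{Lemma}[Cominetti--Soto--Vaisman \cite{CSV}]\label{lem:csv}
Let $\hbar$ be a nonexpansive self-map of a bounded convex set $\mathcal C$, let $x_0\in\mathcal C$, and let $x_n=(1-\alpha_n)x_{n-1}+\alpha_n\hbar(x_{n-1})$ with $\alpha_n\in(0,1)$. Then
\[
\|x_n-\hbar(x_n)\|\le\operatorname{diam}(\mathcal C)\Bigl(\sum_{j\le n}\alpha_j(1-\alpha_j)\Bigr)^{-1/2}.
\]
\end{Lemma}

\begin{Lemma}[Hoffmann-J{\o}rgensen {\cite[Proposition~6.8]{LT}}]\label{lem:hj}
Let $Y_1,\dots,Y_N$ be independent integrable random vectors with partial sums $S_l$. If $\Prob(\max_l\|S_l\|>t)\le1/8$, then
$\E\max_l\|S_l\|\le8t+8\,\E\max_n\|Y_n\|$.
\end{Lemma}

\section{Bias of the Trimming Operator}\label{sec:bias}

For a centered random vector $U$, the bias created by trimming is $\E\Trim_kU=-\E G_kU$. In this section we relate its size to bidemocracy.

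\begin{Definition}[Bias constant]
Call $\Psi\colon\X\to\X$ a \emph{greedy combination} if it is a finite sum $\sum_kL_kG_k$ with bounded linear operators $L_k$. Put $\Psi^\pi u=\sum_kL_kG_k^\pi u$ and
\[
\beta(\Psi)=\sup\bigl\{\|\E\Psi U\|:\ \E U=0,\ \E\|U\|\le1\bigr\}.
\]
For a finitely supported measure $\mu\ge0$ on $\N$, write $G_\mu=\sum_k\mu(k)G_k$.
\end{Definition}

A greedy combination is Borel, is bounded on the unit ball, and satisfies $\Psi(\lambda u)=\lambda\Psi u$ for all real $\lambda$. If $u=u^1+\dots+u^l$, then taking $U$ uniform on the list $u,-u^1,\dots,-u^l$ gives
\begin{equation}\label{eq:ql}
\Bigl\|\Psi u-\sum_s\Psi u^s\Bigr\|\le2\beta(\Psi)\sum_s\|u^s\|.
\end{equation}
This is a quasi-linearity inequality of the kind used for twisted sums \cite{KP}.

\begin{Lemma}[Upper bound]\label{lem:upper}
We have $\beta(G_k)\le\min\{g_k,\varphi(k)\varphi^*(k)/k\}$. If $\sup_k\beta(G_k)<\infty$, then $\E G_kU\to0$ for every centered integrable $U$.
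\end{Lemma}

Up to a factor $2$, the bound by $\varphi\varphi^*/k$ can also be read off from the duality estimate in the proof of \cite[Theorem~5.4]{DKKT}.

\begin{proof}
The bound by $g_k$ is clear. Let $U$ be centered, let $A$ be the random support of $G_kU$, and put $v=\E G_kU$. Since $v_i=\E[U_i;\,i\in A]=-\E[U_i;\,i\notin A]$,
\begin{equation}\label{eq:two}
\sup_i|v_i|\le\E U_k^\dn,\qquad\sum_i|v_i|\le\sum_{j\le k}\E U_j^\dn.
\end{equation}
With $t=\varphi^*(k)\E\|U\|/k$, these quantities are at most $t$ and $kt$. Hence every functional $f$ of norm one satisfies
\[
|f(v)|\le t\sup_{|B|=k}\sum_{i\in B}|f(e_i)|\le t\varphi(k).
\]

For the second assertion, let $v$ have finite support $B$. We claim that $G_ku-G_k(u-v)\to v$ for every $u$. For large $k$, both greedy sums contain all nonzero coordinates of their arguments in $B$, so their difference equals $v$ on $B$. Outside $B$ they are greedy sums of the same vector, of orders between $k-|B|$ and $k$. There they differ in at most $|B|$ coefficients, which tend to zero. This proves the claim.

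Let $\beta_0=\sup_k\beta(G_k)$. Given $\delta>0$, choose a centered $V$ that takes finitely many values, all finitely supported, with $\E\|U-V\|\le\delta$. For large $k$ we have $G_kV=V$. The vectors $G_kU-G_k(U-V)-V$ tend to zero pointwise, and by \eqref{eq:ql} they are dominated by $2\beta_0(\|U-V\|+\|V\|)$. Thus $\limsup_k\|\E G_kU\|\le\beta_0\delta$.
\end{proof}

\begin{Lemma}[A single noise law]\label{lem:ubp}
If $\Psi_N$ are greedy combinations with $\sup_N\beta(\Psi_N)=\infty$, then there is a centered $U$ with $\|U\|=1$ and $\sup_N\|\E\Psi_NU\|=\infty$.
\end{Lemma}
\begin{proof}
The signed Borel measures $\nu$ on the unit sphere with $\int u\,d\nu=0$ form a Banach space under the total variation norm. A centered $U$ defines such a measure of mass $\E\|U\|$, namely $\nu(E)=\E[\|U\|;\,U\ne0,\ U/\|U\|\in E]$, and $\int\Psi_N\,d\nu=\E\Psi_NU$. So the bounded linear map $\nu\mapsto\int\Psi_N\,d\nu$ has norm at least $\beta(\Psi_N)$.

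By the uniform boundedness principle, these integrals are unbounded for some $\nu=\nu^+-\nu^-$. Replace $\nu$ by the sum of $\nu^+$ and the reflection of $\nu^-$ through the origin. This preserves the integrals of odd maps. Normalizing gives the law of $U$.
\end{proof}

The next two lemmas bound $\beta$ from below.

\begin{Lemma}[Skewed noise]\label{lem:skew}
If $|D|=d$ and $\mu$ is supported in $[1,d/2]$, then
\[
M(D)\sum_kk\,\mu(k)\le6d\,\beta(G_\mu)\,\rho(D).
\]
\end{Lemma}
\begin{proof}
Choose signs with $\|\one_{\varepsilon D}\|=M(D)$, and let $0<\delta<1$. Take independent variables $\chi_i,\theta_i$, $i\in D$. Here $\chi_i$ equals $2$ with probability $1/3$ and $-1$ otherwise, and $\theta_i$ is uniform on $[1,1+\delta]$. The vector $U=\sum_{i\in D}\varepsilon_i\theta_i\chi_ie_i$ is centered and almost surely has no ties. Symmetrization and the contraction principle give $\E\|U\|\le4(1+\delta)\rho(D)$.

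By exchangeability, $\E G_kU=(s_k/d)\one_{\varepsilon D}$, where $s_k$ is the expected sum of the $k$ numbers $\theta_i\chi_i$ of largest modulus. As $\delta\to0$, $s_k$ tends to the expected sum of the $k$ largest $\chi_i$. If $2k\le d$, we may pick the larger member of each of $k$ disjoint pairs. The expected maximum of a pair is $2/3$, so the limit is at least $2k/3$. Sum against $\mu$ and let $\delta\to0$.
\end{proof}

\begin{Lemma}[Ties]\label{lem:ties}
If $\pi,\pi'$ are greedy orderings of $u$, then $\|\Psi^\pi u-\Psi^{\pi'}u\|\le2\beta(\Psi)\|u\|$.
\end{Lemma}
\begin{proof}
Let $m$ be the largest order occurring in $\Psi$. Obtain $u'$ from $u$ by multiplying $u_{\pi(j)}$ by $1+\delta/j$ for $j\le m$, and obtain $u''$ in the same way from $\pi'$. As $\delta\downarrow0$, we have $u',u''\to u$, $\Psi u'\to\Psi^\pi u$, $\Psi u''\to\Psi^{\pi'}u$ and $\Psi(u'-u'')\to0$. Apply \eqref{eq:ql} to $u'=u''+(u'-u'')$.
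\end{proof}

The iteration controls only averages of the $G_k$ over ranges of $k$. We therefore prove the converse of Lemma~\ref{lem:upper} for such averages.

\begin{Theorem}[Bounded Bias Forces Bidemocracy]\label{thm:bias}
Let the basis be weakly democratic. Suppose that there are an integer $K\ge2$ and $\beta_0<\infty$ such that, for every large $h$, some probability measure $\nu_h$ on $\{h,\dots,Kh\}$ satisfies $\beta(G_{\nu_h})\le\beta_0$. Then the basis is bidemocratic.
\end{Theorem}
\begin{proof}
Using point masses for small $h$ and enlarging $\beta_0$, we may assume the hypothesis for all $h\ge1$.

\emph{Step 1: $\varphi(|B|)\le C_1\rho(B)$ for every finite $B$.}
Lemma~\ref{lem:skew} gives $M(D)\le12K\beta_0\rho(D)$ whenever $|D|=2Kh$. If $|B|=|D|=2Kh$, weak democracy therefore yields
\[
M(D)\le C\rho(D)\le CM(B)\le C\rho(B).
\]
This is the claim when $2K$ divides $|B|$. Any $B$ with $|B|\ge2K$ contains such a set of at least half its size, and $\varphi$ is subadditive. For smaller nonempty $B$, use $\rho(B)\ge1/a$.

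\emph{Step 2: if $|u_i|=u_1^\dn=t$ for all $i\in A$, then $t\varphi(|A|)\le C_2\|u\|$.}
Let $h=\lfloor|A|/(K+1)\rfloor$. Since $t\le a\|u\|$, we may assume $\sqrt{2h}\ge2C_1$. Fix $B\subset A$ with $|B|=2h$, and put $f_i=\operatorname{sgn}(u_i)e_i$.

Split $B$ into any two sets $E,F$ of size $h$. Some greedy ordering $\pi$ puts $E$ in places $1,\dots,h$ and $F$ in places $Kh+1,\dots,Kh+h$. Let $\pi'$ exchange these two sets. For all $h\le k\le Kh$,
\[
G_k^\pi u-G_k^{\pi'}u=t\Bigl(\sum_{i\in E}f_i-\sum_{i\in F}f_i\Bigr).
\]
By Lemma~\ref{lem:ties} applied to $G_{\nu_h}$, this vector has norm at most $2\beta_0\|u\|$.

Since $|B|$ is even, the sign vectors with sum zero are the extreme points of $\{x\in[-1,1]^B:\sum_ix_i=0\}$. If $\eta$ is a uniformly random sign vector on $B$ and $\bar\eta$ is the average of its entries, then $((\eta_i-\bar\eta)/2)_i$ lies in this polytope. As $\E|\bar\eta|\le(2h)^{-1/2}$,
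\[
t\rho(B)\le4\beta_0\|u\|+t\varphi(2h)(2h)^{-1/2}.
\]
Step~1 now gives $t\varphi(2h)\le8C_1\beta_0\|u\|$, and $\varphi(|A|)\le(K+1)\varphi(2h)$.

\emph{Step 3: if $y_1^\dn\le2Ky_m^\dn$, then $y_m^\dn\varphi(m)\le C_3\|y\|$.}
Passing from equal to comparable coefficients is a known step \cite{AAB}, and we include the argument. Assume $y\ne0$ and $C_2\ge1$, and put $\theta=1/(2C_2)$. Let $t=y_1^\dn$ and $A=\{i:|y_i|\ge(1-\theta)t\}$. Raising the moduli on $A$ to $t$ changes $y$ by at most $\theta t\varphi(|A|)$ in norm. By Step~2,
\[
t\varphi(|A|)\le C_2\bigl(\|y\|+\theta t\varphi(|A|)\bigr),
\qquad\text{so}\qquad t\varphi(|A|)\le2C_2\|y\|.
\]
Deleting the coordinates in $A$ thus multiplies the norm by at most $1+2C_2$, and the largest modulus by at most $1-\theta$.

Repeat until no modulus at least $y_m^\dn$ remains. The number of deletions is bounded in terms of $\theta$ and $K$. Each deleted set $A'$ satisfies $y_m^\dn\varphi(|A'|)\le C\|y\|$, and together these sets have at least $m$ elements. Subadditivity proves the claim.

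\emph{Step 4: $u_m^\dn\varphi(m)\le C_4\|u\|$ for all $u$ and $m$.}
Let $\|u\|=1$. By subadditivity it suffices to consider powers of $2K$. Fix $J$, and let $m$ maximize $u_m^\dn\varphi(m)$ over $\{1,2K,\dots,(2K)^J\}$. If $m=1$, the maximum is at most $a^2$. Otherwise $m=2Kh$, and maximality gives $u_h^\dn\le2Ku_m^\dn$.

Cut $\N$ into $2K$ intervals, each containing exactly $h$ of the first $m$ indices in the natural ordering of $u$. (Such a cutting is also used in \cite[Theorem~5.2]{BB}.) Let $u^1,\dots,u^{2K}$ be the restrictions of $u$ to these intervals, and set
\[
y=\sum_sG_{\nu_h}u^s-G_{\nu_h}u.
\]
By \eqref{eq:ql}, $\|y\|\le4Ka\beta_0$. Suppose that the index $i$ has place $j$ in the ordering of $u$, and place $j'\le j$ in the ordering of its own piece. Then
\[
y_i=\nu_h\bigl([j',j)\bigr)\,u_i.
\]
If $j\le h$, the factor is $0$. If $Kh<j\le m$, then $j'\le h$ and the factor is $1$. Consequently
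\[
y_1^\dn\le u_h^\dn\le2Ku_m^\dn\le2Ky_{Kh}^\dn.
\]
Step~3 gives $u_m^\dn\varphi(m)\le2y_{Kh}^\dn\varphi(Kh)\le8Ka\beta_0C_3$, independently of $J$.

\emph{Step 5: conclusion.}
Here we argue as in \cite[Section~4]{DKKT}. Take disjoint sets $A_1,\dots,A_l$ of size $j$ and independent random signs $\eta_s$. By Step~4 and \eqref{eq:type},
\[
\varphi(lj)\le C_4\,\E\Bigl\|\sum_s\eta_s\one_{A_s}\Bigr\|\le Cl^{1/r}\varphi(j).
\]
Thus $\varphi(m)\le C(m/j)^{1/r}\varphi(j)$ for $j\le m$. Using Step~4 again, and $r>1$,
\[
\varphi^*(m)\le\sum_{j\le m}\frac{C_4}{\varphi(j)}
\le\frac{C}{\varphi(m)}\sum_{j\le m}\Bigl(\frac mj\Bigr)^{1/r}\le\frac{Cm}{\varphi(m)}.\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:char}
For a weakly democratic basis of $\X$, and in particular for any basis of a Hilbert space, the following are equivalent:
\begin{enumerate}
\item[(i)] the basis is bidemocratic;
\item[(ii)] $\E\Trim_kU\to0$ for every centered integrable $U$;
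\item[(iii)] $\sup_k\|\E\Trim_kU\|<\infty$ for every centered bounded $U$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Lemma~\ref{lem:upper} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Under (iii), Lemma~\ref{lem:ubp} gives $\sup_k\beta(G_k)<\infty$, so Theorem~\ref{thm:bias} applies with point masses.
\end{proof}

\section{Trimmed SKM Algorithm and Almost-Sure Convergence}\label{sec:conv}

We now define the iteration and determine the bases for which it succeeds.

\begin{Definition}[Trimmed SKM iteration]
A \emph{noise} is a sequence $U_1,U_2,\dots$ of independent copies of a centered integrable random vector $U$. From now on a subscript $n$ on $U$ denotes time. Given a nonexpansive $\hbar\colon\X\to\X$ and $\zeta_0\in\X$, set
\[
\xi_n=\Trim_{k_n}U_n,\qquad
\zeta_n=(1-\alpha_n)\zeta_{n-1}+\alpha_n\bigl(\hbar(\zeta_{n-1})+\xi_n\bigr).
\]
The \emph{residual} is $\Res_n=\|\zeta_n-\hbar(\zeta_n)\|$.
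\end{Definition}

In a Hilbert space this is Algorithm~2 of \cite{HL} with $\vartheta=\frac12\|\cdot\|^2$, and the Bregman residual is $\frac12\Res_n^2$. In the rest of the paper we assume:
\begin{itemize}
\item[(A1)] $\alpha_n\in(0,1)$ and $\alpha_n\asymp n^{-\gamma}$, where $1/r<\gamma\le1$.
\item[(A2)] The positive integers $k_n$ are nondecreasing and unbounded, $k_n=O(n^\gamma)$, and $k_{2n}\le\kappa k_n$ for some integer $\kappa\ge2$.
\end{itemize}
These cover logarithmic levels and the levels $\lceil n^b\rceil$, $0<b\le1/2$. The last condition excludes levels with unbounded ratios. Along such levels, greedy sums can converge for bases that are not quasi-greedy \cite{Oik}.

\begin{Definition}[Admissible basis]
Let $1\le p\le\infty$. The basis is \emph{$p$-admissible} if $\Res_n\to0$ a.s.\ for every noise with $\|U\|\in L^p$, every $\zeta_0$, and every nonexpansive $\hbar$ with bounded range.
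\end{Definition}

For $\hbar=0$ and $\zeta_0=0$ the iterates are
\[
z_N=\sum_{n\le N}w_{N,n}\xi_n,\qquad
w_{N,n}=\alpha_n\prod_{n<j\le N}(1-\alpha_j).
\]
Let $\mu_N$ be the measure that puts mass $w_{N,n}$ at $k_n$ for each $n\le N$. Then $\E z_N=-\E G_{\mu_N}U$.

\begin{Lemma}[Reduction to the zero map]\label{lem:red}
On the event $z_n\to0$, we have $\Res_n\to0$ for every nonexpansive $\hbar$ with bounded range, and $\zeta_n\to\zeta^*$ for every contraction $\hbar$ with fixed point $\zeta^*$.
\end{Lemma}

Thus $p$-admissibility is equivalent to $z_n\to0$ a.s.\ for every noise in $L^p$. It is also equivalent to almost-sure convergence to the fixed point for all contractions and all such noise. Subtracting $z_n$ from the iterates is a standard device; see \cite{BC}.

\begin{proof}
The vectors $y_n=\zeta_n-z_n$ satisfy
\begin{equation}\label{eq:y}
y_n=(1-\alpha_n)y_{n-1}+\alpha_n\hbar(y_{n-1}+z_{n-1}).
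\end{equation}
If $\hbar$ has Lipschitz constant $\lambda<1$, then
\[
\|y_n-\zeta^*\|\le\bigl(1-(1-\lambda)\alpha_n\bigr)\|y_{n-1}-\zeta^*\|+\alpha_n\|z_{n-1}\|,
\]
and $\sum_n\alpha_n=\infty$ gives $y_n\to\zeta^*$.

If $\hbar$ has bounded range, all $y_n$ lie in the convex hull $\mathcal C$ of $\zeta_0$ and that range. Fix $t>0$. For large $n$, choose $m$ with $t\le\sum_{m<j\le n}\alpha_j\le t+1$; then $m\to\infty$ with $n$. Run the exact KM iteration from $y_m$ at time $m$. At time $n$ it is within $(t+1)\sup_{j\ge m}\|z_j\|$ of $y_n$. Lemma~\ref{lem:csv} gives $\limsup_n\Res_n\le\operatorname{diam}(\mathcal C)/\sqrt t$, and $t$ is arbitrary.
\end{proof}

\begin{Lemma}[Unbounded bias gives unbounded paths]\label{lem:paths}
Let $\hbar$ be linear and nonexpansive, let $\zeta_0=0$, and let $L=I$ or $L=I-\hbar$. Put
\[
Q_{N,n}=\prod_{n<j\le N}\bigl((1-\alpha_j)I+\alpha_j\hbar\bigr),\qquad
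\Psi_N=\sum_{n\le N}\alpha_nLQ_{N,n}G_{k_n}.
\]
If $\sup_N\beta(\Psi_N)=\infty$, then some noise with $\|U\|=1$ gives $\sup_N\|L\zeta_N\|=\infty$ a.s.
\end{Lemma}
\begin{proof}
We have $L\zeta_N=\sum_{n\le N}\alpha_nLQ_{N,n}\xi_n$, so $\E L\zeta_N=-\E\Psi_NU$. By Lemma~\ref{lem:ubp} we can make these means unbounded.

The summands are independent and have norm at most $2\alpha_n(1+a^2k_n)\le C$. The $l$-th partial sum is $Q_{N,l}L\zeta_l$, and $\|Q_{N,l}\|\le1$. If $\sup_l\|L\zeta_l\|$ were finite a.s., Lemma~\ref{lem:hj} would bound $\E\|L\zeta_N\|$ uniformly in $N$. So the supremum is infinite with positive probability. This is a tail event, and hence has probability one.
\end{proof}

\begin{Lemma}[Large jumps]\label{lem:jumps}
If $p<\infty$ and the basis is $p$-admissible, then
\[
F(u):=\#\{n:\alpha_n\|\Trim_{k_n}u\|>1\}\le C(1+\|u\|^p)\qquad(u\in\X).
\]
\end{Lemma}
\begin{proof}
Otherwise choose $u^s$, $s\ge1$, with $F(u^s)\ge2^s(1+\|u^s\|^p)$. Let $U$ equal each of $\pm u^s$ with probability $2^{-s-1}/(1+\|u^s\|^p)$, and $0$ otherwise. Then $U$ is centered, $\E\|U\|^p\le1$, and $\sum_n\Prob(\alpha_n\|\xi_n\|>1)=\E F(U)=\infty$. By the second Borel--Cantelli lemma, $\alpha_n\xi_n=z_n-(1-\alpha_n)z_{n-1}$ a.s.\ does not tend to zero. This contradicts $z_n\to0$.
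\end{proof}

\begin{Theorem}[Almost-Sure Convergence]\label{thm:main}
Assume \textup{(A1)--(A2)}, and let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] If $p\gamma<1$, no basis is $p$-admissible.
\item[(b)] If $p\gamma=1$, a weakly democratic basis is $p$-admissible if and only if it is quasi-greedy.
\item[(c)] If $p\gamma>1$, a weakly democratic basis is $p$-admissible if and only if it is bidemocratic. If it is not bidemocratic, some noise with $\|U\|=1$ gives $\sup_n\|\zeta_n\|=\infty$ a.s.\ for $\hbar=0$.
\end{enumerate}
In a Hilbert space, \textup{(b)} and \textup{(c)} apply to every basis.
\end{Theorem}
\begin{proof}
\emph{Sufficiency in} (b) \emph{and} (c). We use the truncation from the Marcinkiewicz--Zygmund strong law. In (b) we have $p=1/\gamma<r$. In (c) we decrease $p$, if necessary, so that $1/\gamma<p<r$. Put $\Gamma_n=1+g_{k_n}$. This is bounded in (b), and is $O(\ln n)$ in (c) by Lemma~\ref{lem:bidem}. In both cases $\alpha_n\Gamma_n\le Cn^{-1/p}$.

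Let $\xi_n'=\xi_n$ if $\|U_n\|^p\le n$, and $\xi_n'=0$ otherwise. Almost surely $\xi_n'=\xi_n$ for all large $n$. Moreover,
\begin{equation}\label{eq:var}
\sum_n\alpha_n^r\,\E\|\xi_n'\|^r
\le C\,\E\Bigl[\|U\|^r\sum_{n\ge\|U\|^p}n^{-r/p}\Bigr]\le C\,\E\|U\|^p.
\end{equation}
By \eqref{eq:type}, the independent series $\sum_n\alpha_n(\xi_n'-\E\xi_n')$ converges in $L^r$, and hence a.s. The products $P_n=\prod_{j\le n}(1-\alpha_j)$ decrease to zero, and $w_{N,n}=\alpha_nP_N/P_n$. Kronecker's lemma gives $\sum_{n\le N}w_{N,n}(\xi_n'-\E\xi_n')\to0$ a.s.

Next, $\E\xi_n\to0$ by Lemma~\ref{lem:upper}, and
\begin{equation}\label{eq:trunc}
\|\E\xi_n'-\E\xi_n\|\le\Gamma_n\,n^{1/p-1}\,\E\bigl[\|U\|^p;\,\|U\|^p>n\bigr]\to0.
\end{equation}
Since $\sum_nw_{N,n}\le1$ and $w_{N,n}\to0$ for each fixed $n$, we obtain $z_N\to0$ a.s. Lemma~\ref{lem:red} applies.

\emph{Necessity in} (c). For $h>k_1$, let $N=N(h)$ be the first index with $k_N\ge h$. Then $k_N\le\kappa k_{N-1}<\kappa h$, so
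\begin{equation}\label{eq:window}
h\le k_n\le\kappa^2h\qquad(N<n\le2N).
\end{equation}
By (A1), $\theta:=P_{2N}/P_N\le1-c$. The measure $\mu_{2N}-\theta\mu_N$ puts mass $w_{2N,n}$ at $k_n$ for $N<n\le2N$, and has total mass $1-\theta$. Thus
\[
\nu_h=\frac{\mu_{2N}-\theta\mu_N}{1-\theta}
\]
is a probability measure on $\{h,\dots,\kappa^2h\}$, and $\beta(G_{\nu_h})\le(2/c)\sup_n\beta(G_{\mu_n})$. If the basis is not bidemocratic, Theorem~\ref{thm:bias} forces this supremum to be infinite. Apply Lemma~\ref{lem:paths} with $\hbar=0$ and $L=I$.

\emph{Necessity in} (b). A $p$-admissible basis is $\infty$-admissible, and hence bidemocratic by (c). Let $\|u\|=1$, and suppose that $\|\Trim_{k_n}u\|>\lambda$ for all $N<n\le2N$. Since $\alpha_n\ge cN^{-\gamma}$ for these $n$, Lemma~\ref{lem:jumps} gives
\[
N\le F\bigl(N^\gamma u/(c\lambda)\bigr)\le C+C(c\lambda)^{-p}N.
\]
For a large fixed $\lambda$ this is impossible for all large $N$, uniformly in $u$. So by \eqref{eq:window}, for every large $h$ there is $k\in[h,\kappa^2h]$ with $\|G_ku\|\le\lambda+1$. Lemma~\ref{lem:bidem} gives $\|G_hu\|\le\lambda+1+C\kappa^2$, and the basis is quasi-greedy.

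\emph{Proof of} (a). The function $\varphi$ is unbounded, since otherwise $\X$ would be isomorphic to $c_0$, which has no type $r>1$. Given $N$, choose $A$ and $\varepsilon$ with $\|\one_{\varepsilon A}\|\ge2ak_N$, and let $u=\one_{\varepsilon A}/\|\one_{\varepsilon A}\|$. Then $\|\Trim_{k_n}u\|\ge1/2$ for all $n\le N$, so $F(CN^\gamma u)\ge N$. For a $p$-admissible basis, Lemma~\ref{lem:jumps} gives $N\le C(1+N^{p\gamma})$ for all $N$. Hence $p\gamma\ge1$.
\end{proof}

The sufficiency proof did not use weak democracy. That hypothesis cannot be dropped from the converse in (c): the natural basis of $\ell^2\oplus\ell^3$ is quasi-greedy, hence admissible for $p\gamma\ge1$, but it is not democratic.

\begin{example}[The classes in (b) and (c) differ]\label{ex:differ}
A bidemocratic system in $\ell^2$ that is not quasi-greedy appears in \cite[Theorem~3.8]{AABBL}. That system is not a Schauder basis, so we record a variant of the block construction of \cite{DKK}.

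Let $(b_s)$ be a normalized conditional basis of $\ell^2$ \cite{Bab}. We can split $\N$ into finite intervals $I_l$, and find $E_l\subset I_l$ and scalars $c_s\ne0$, with
\[
\Bigl\|\sum_{s\in E_l}c_sb_s\Bigr\|_2>l\,\Bigl\|\sum_{s\in I_l}c_sb_s\Bigr\|_2.
\]
Choose distinct powers of two $d_s$ so that, within each $I_l$, the numbers $|c_s|d_s^{-1/2}$ with $s\in E_l$ exceed all the others. Split $\N$ into consecutive blocks $B_s$ of sizes $d_s$, and put $v_s=d_s^{-1/2}\one_{B_s}$. Complete the finitely supported sequences in the Hilbert norm
\[
\|u\|^2=\Bigl\|u-\sum_s\langle u,v_s\rangle v_s\Bigr\|_2^2+\Bigl\|\sum_s\langle u,v_s\rangle b_s\Bigr\|_2^2,
\]
where $\langle\cdot,\cdot\rangle$ is the inner product of $\ell^2$.

This norm is Euclidean on each block, and the projections onto unions of consecutive blocks are uniformly bounded. So the unit vectors form a basis. For $|A|\le m$,
\[
\sum_s|A\cap B_s|\,d_s^{-1/2}\le\sum_s\min\{d_s^{1/2},md_s^{-1/2}\}\le7\sqrt m.
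\]
Together with $|\langle u,v_s\rangle|\le C\|u\|$, this gives $\varphi(m)\le8\sqrt m$ and $\varphi^*(m)\le C\sqrt m$. On the other hand, $\sum_{E_l}c_sv_s$ is a greedy sum of $\sum_{I_l}c_sv_s$, so the basis is not quasi-greedy. It is therefore $p$-admissible exactly for $p>1/\gamma$.
\end{example}

\section{Residual Lower Bounds in Banach Spaces}\label{sec:rates}

In this section we quantify the bias for $\hbar=0$ and $\zeta_0=0$, where $\E\Res_N\ge\|\E\zeta_N\|$.

\begin{Definition}[Sign ratio]
For $d\ge1$, let $\omega(d)=\sup_{|D|=d}M(D)/\rho(D)\ge1$.
\end{Definition}

\begin{Theorem}[Residual Lower Bound]\label{thm:rate}
Assume \textup{(A1)--(A2)}, and let $\hbar=0$ and $\zeta_0=0$. For every basis and every positive sequence $\epsilon_N\to0$, some noise with $\|U\|=1$ satisfies
\[
\limsup_{N\to\infty}\frac{\|\E\zeta_N\|}{\epsilon_N\,\omega(2k_N)}=\infty.
\]
In particular, no estimate $\E\Res_N=O(\epsilon_N)$ holds for all bounded noise, even with a constant depending on the noise.
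\end{Theorem}
\begin{proof}
The indices $N/2<n\le N$ have total weight $\sum w_{N,n}\ge c$, and they satisfy $k_n\ge k_N/\kappa$. Hence $\sum_kk\mu_N(k)\ge ck_N$. Lemma~\ref{lem:skew} with $d=2k_N$ gives $\beta(G_{\mu_N})\ge c\,\omega(2k_N)$. Apply Lemma~\ref{lem:ubp} to $G_{\mu_N}/(\epsilon_N\omega(2k_N))$.
\end{proof}

For comparison, in a Hilbert space with $\alpha_n=1/(n+1)$, the same noise without trimming gives $\E\Res_N\le N^{-1/2}$.

\begin{example}[Fourier coefficients]
Take the real trigonometric system in $L^q(-\pi,\pi)$, $2<q<\infty$. The sum $\sum_{j\le d}\cos jt$ is at least $d/2$ for $|t|\le1/d$, so $\omega(d)\ge cd^{1/2-1/q}$. By Lemma~\ref{lem:bidem} the basis is not bidemocratic, and Theorem~\ref{thm:main}(c) gives a bounded noise with a.s.\ unbounded iterates.

Interpolation between $L^2$ and $L^\infty$ gives $\varphi(k)\le Ck^{1-1/q}$, and Bessel's inequality gives $\varphi^*(k)\le Ck^{1/2}$. By Lemma~\ref{lem:upper},
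\[
\|\E\zeta_N\|=O\bigl(k_N^{1/2-1/q}\bigr)
\]
for every noise. Theorem~\ref{thm:rate} shows that no smaller order is valid for all bounded noise.

A Hilbert space example is Babenko's basis \cite{Bab}, the trigonometric system in $L^2(|t|^{-\lambda}dt)$ with $0<\lambda<1$. The same sums give $\omega(d)\ge cd^{\lambda/2}$, so this basis is not admissible for any $p$.
\end{example}

\section{Extensions: Nonexpansive Maps with Unbounded Range}\label{sec:ext}

We now assume only that $\hbar$ is nonexpansive and has a fixed point, as in \cite{HL}. Throughout this section, $\X=\ell^2$ with its canonical basis, and $r=2$. The bias tends to zero, but the map can carry biases created at different times into the same direction.

\begin{Theorem}[Divergence for an Orthonormal Basis]\label{thm:shift}
Let $\alpha_n=1/(n+10)$ and $\zeta_0=0$.
\begin{enumerate}
\item[(a)] Let $k_n=\lceil\ln(n+2)\rceil$, and let $\hbar$ be the right shift. Some noise with $\|U\|=1$ gives $\sup_n\Res_n=\infty$ a.s.
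\item[(b)] Let $k_n=\lceil n^b\rceil$ with $0<b\le1$. Some linear nonexpansive $\hbar$ and some noise with $\|U\|=1$ give $\sup_n\|\zeta_n\|=\infty$ a.s.
\end{enumerate}
\end{Theorem}
\begin{proof}
We use the notation of Lemma~\ref{lem:paths}. Let $Z_{N,n}$ be a sum of independent Bernoulli variables with parameters $\alpha_j$, $n<j\le N$. If $\hbar f_s=f_{s+1}$ for an orthonormal sequence $(f_s)$, then
\[
\langle Q_{N,n}f_s,f_i\rangle=\Prob(s+Z_{N,n}=i).
\]
Let $J=\{i:|i-m|\le3\sqrt m\}$ and $f_J=\sum_{i\in J}f_i$, so that $\|f_J\|\le Cm^{1/4}$. Suppose that $\ln N=m+O(1)$ and $\ln n=s+O(1)$. Then $s+Z_{N,n}$ has mean $m+O(1)$ and variance at most $m+O(1)$. For large $m$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\langle Q_{N,n}f_s,f_J\rangle\ge\tfrac12.
\end{equation}
In each case we find $u$ with $\|u\|\le C\sqrt m$, and greedy orderings $\pi,\pi'$ of $u$, such that
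\begin{equation}\label{eq:goal}
|\langle\Psi_N^\pi u-\Psi_N^{\pi'}u,f_J\rangle|\ge cm.
\end{equation}
Lemma~\ref{lem:ties} then gives $\beta(\Psi_N)\ge cm^{1/4}$, and Lemma~\ref{lem:paths} finishes the proof.

(a) Take $L=I-\hbar$, $f_s=e_s$, $m=k_N$ and $u=e_1+\dots+e_{3m}$. Let $\pi$ be the increasing ordering and $\pi'$ the decreasing one. The vector $\Psi_N^{\pi'}u$ is supported beyond $2m$, so it is orthogonal to $f_J$ for large $m$. Also
\[
\Psi_N^\pi u=x-\sum_{n\le N}\alpha_nQ_{N,n}e_{k_n+1},
\qquad x=\sum_{n\le N}\alpha_nQ_{N,n}e_1.
\]
Since $\alpha_nLQ_{N,n}=Q_{N,n}-Q_{N,n-1}$, we have $Lx=e_1-Q_{N,0}e_1$. Hence $x_i=\Prob(Z_{N,0}\ge i)\in[0,1]$, and $\langle x,f_J\rangle=O(\sqrt m)$. By \eqref{eq:cheb}, the inner product of the other sum with $f_J$ is at least $\frac12\sum_{n\le N}\alpha_n=m/2+O(1)$. This proves \eqref{eq:goal}.

(b) Split $\N$ into consecutive blocks $D_s$ of sizes $d_s=2\lceil\exp(bs)\rceil$. Let $f_s$ equal $d_s^{-1/2}$ on the first half of $D_s$, $-d_s^{-1/2}$ on the second half, and $0$ elsewhere. Put $\hbar=\sum_s\langle\cdot,f_s\rangle f_{s+1}$ and $L=I$. Then $\hbar$ commutes with the orthogonal projection $P$ onto the closed span of the $f_s$.

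Let $u=\sum_{s\le m}d_s^{-1/2}\one_{D_s}$, and let $N$ be the last index with $k_N\in D_m$. Let $\pi$ be the increasing ordering, and let $\pi'$ reverse each block. If $k$ is the $j$-th element of $D_s$, $s\le m$, then
\[
P(G_k^\pi u-G_k^{\pi'}u)=\frac{2\min\{j,d_s-j\}}{d_s}\,f_s.
\]
So every $n\le N$ contributes a nonnegative amount to the inner product in \eqref{eq:goal}. Consider those $n$ for which $k_n$ is the $j$-th element of $D_s$ with $d_s/4\le j\le3d_s/4$. Since $\max D_s\asymp d_s\asymp\exp(bs)$, they satisfy $\ln n=s+O(1)$, and for large $s$ their step-sizes sum to at least $c$. By \eqref{eq:cheb}, every large $s\le m$ contributes at least $c/4$. This proves \eqref{eq:goal}.
\end{proof}

The failure in (b) concerns the iterates only, as the next result shows.

\begin{Theorem}[Polynomial Levels]\label{thm:poly}
In $\ell^2$ with its canonical basis, assume \textup{(A1)--(A2)} with $\gamma=1$ and $k_n\asymp n^b$, $0<b\le1$. Let $\E\|U\|^p<\infty$ for some $p>1$. Then $\Res_n\to0$ a.s.\ for every nonexpansive $\hbar$ that has a fixed point.
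\end{Theorem}
\begin{proof}
We may assume $p<2$. The sequence $(\E U_j^\dn)_j$ is nonincreasing and square-summable. So are its averages $t_k=k^{-1}\sum_{j\le k}\E U_j^\dn$, by Hardy's inequality. By \eqref{eq:two}, $\|\E G_kU\|^2\le kt_k^2$. The steps $\alpha_n$ with $2^s\le k_n<2^{s+1}$ have a sum bounded independently of $s$, and therefore
\[
\sum_n\alpha_n\|\E\xi_n\|^2\le C\sum_s2^st_{2^s}^2<\infty.
\]
By \eqref{eq:trunc}, the same holds for the truncated vectors $\xi_n'$.

Put $z_N'=\sum_{n\le N}w_{N,n}\xi_n'$. Independence and convexity give
\[
\E\|z_n'\|^2\le(1-\alpha_n)\E\|z_{n-1}'\|^2+\alpha_n\|\E\xi_n'\|^2+\alpha_n^2\E\|\xi_n'\|^2.
\]
Summing and using \eqref{eq:var}, we get $\sum_n\alpha_n\|z_{n-1}'\|^2<\infty$ a.s. For large $n$, the difference $z_n-z_n'$ is a fixed random vector times $P_n=\prod_{j\le n}(1-\alpha_j)$, and $\sum_n\alpha_nP_{n-1}^2\le1$. Hence $\sum_n\alpha_n\|z_{n-1}\|^2<\infty$ a.s. Also $z_n\to0$ a.s.\ by Theorem~\ref{thm:main}. Fix a path with both properties.

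Let $v_n=y_n-\hbar(y_n)$, with $y_n$ as in \eqref{eq:y}. Then $y_n-y_{n-1}=\alpha_n(\eta_n-v_{n-1})$, where $\|\eta_n\|\le\|z_{n-1}\|$. For $\Delta=v_n-v_{n-1}$, nonexpansiveness gives $\|\Delta\|^2\le2\langle\Delta,y_n-y_{n-1}\rangle$. Thus
\[
\|v_n\|^2-\|v_{n-1}\|^2\le2\langle\Delta,\eta_n\rangle-\frac{1-\alpha_n}{\alpha_n}\|\Delta\|^2
\le\frac{\alpha_n}{1-\alpha_n}\|\eta_n\|^2.
\]
The right side is summable, so $\|v_n\|$ converges.

Let $\zeta^*$ be a fixed point, and put $E_n=\|y_0-\zeta^*\|+\sum_{j\le n}\alpha_j\|\eta_j\|$. The usual KM inequality reads
\[
\|y_{n-1}-\alpha_nv_{n-1}-\zeta^*\|^2\le\|y_{n-1}-\zeta^*\|^2-\alpha_n(1-\alpha_n)\|v_{n-1}\|^2.
\]
It gives $\|y_n-\zeta^*\|\le E_n$, and then
\[
\|y_n-\zeta^*\|^2\le\|y_{n-1}-\zeta^*\|^2-\alpha_n(1-\alpha_n)\|v_{n-1}\|^2+E_n^2-E_{n-1}^2.
\]
Summing yields $\sum_{n\le N}\alpha_n(1-\alpha_n)\|v_{n-1}\|^2\le E_N^2$. The Cauchy--Schwarz inequality, applied to tails of the sum defining $E_N$, gives $E_N^2=o(\sum_{n\le N}\alpha_n)$. So the limit of $\|v_n\|$ is zero, and $\Res_n\le\|v_n\|+2\|z_n\|\to0$.
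\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Under (A1)--(A2), with i.i.d.\ noise and linear averaging, we have identified the bases of a Hilbert space for which trimmed SKM works for all contractions and all nonexpansive maps with bounded range. Bidemocracy is the exact condition above the critical moment $1/\gamma$, quasi-greediness is the exact condition at that moment, and no basis works below it (Theorem~\ref{thm:main}). Trimming allows no last-iterate rate valid for all bounded noise (Theorem~\ref{thm:rate}). For maps with unbounded range, the choice of levels matters even for an orthonormal basis (Theorems~\ref{thm:shift} and~\ref{thm:poly}).

Three questions are not settled here.\medskip

\noindent\textsc{Bases Without Weak Democracy:} Outside Hilbert spaces, the class of bases admissible for bounded noise contains both the quasi-greedy and the bidemocratic ones. We do not know an intrinsic description of this class.\medskip

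\noindent\textsc{Unbounded Range:} It remains to find all pairs of a basis and a sequence of levels for which the conclusion of Theorem~\ref{thm:poly} holds.\medskip

\noindent\textsc{Bregman Geometries:} For a nonquadratic $\vartheta$, the noise in \cite{HL} passes through the nonlinear map $\nabla\vartheta$. The cancellation behind \eqref{eq:two} is then unavailable, and our sufficiency proofs do not apply.

\end{document}
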